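\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\renewcommand{\phi}{\varphi}
\newcommand{\eq}{\leftrightarrow}
\newcommand{\lang}{\mathcal L}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\E}{\mathbf E}
\newcommand{\IS}{\mathbf{IS}}
\newcommand{\OO}{\mathbf O}
\newcommand{\QQ}{\mathbf Q}
\newcommand{\Cd}{\mathit{Cd}}
\newcommand{\hCd}{\widehat{\mathit{Cd}}}
\newcommand{\hK}{\hat K}
\newcommand{\hD}{\hat D}
\newcommand{\hC}{\hat C}
\newcommand{\ov}{\overline}
\newcommand{\sg}[1]{\langle #1\rangle}

\title{Defining Distributed Knowledge\\ with Communication Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

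\begin{document}
\maketitle

\begin{abstract}
Communication pattern logic reduces communication to distributed knowledge. We ask whether, conversely, distributed knowledge can be defined from individual knowledge and communication. We consider three or more agents, each with infinitely many local variables. We show that every formula of the logic of distributed knowledge is equivalent to a statement about individual knowledge after one round of immediate snapshot. Patterns with a single graph, such as resolution, do not suffice, even with common knowledge. In topological terms, two pointed simplicial models are collectively bisimilar iff their standard chromatic subdivisions, pointed at the central facets, are bisimilar in the ordinary sense. For the common distributed knowledge of an antichain of groups we obtain a dichotomy. The logic of common knowledge extended with this modality translates into the logic of common knowledge with communication patterns iff the antichain does not contain both a singleton and a larger group. With arbitrary reading events there is no such exception. Over common knowledge, these are therefore strictly more expressive than communication patterns.
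\end{abstract}

\section{Introduction}

Distributed knowledge \cite{HM} is often explained as what a group would know if its members pooled their information. As a definition, this is known to fail. Distributed knowledge need not follow from the formulas that the members know \cite{HLM,Roelofsen}, and pooling changes the very knowledge that a formula may be about \cite{AW}. Logics in which agents share all they know therefore go in the other direction: they take distributed knowledge as a primitive and reduce communication to it. This was done for resolution by \AA gotnes and W\'ang \cite{AW}, for reading events by Baltag and Smets \cite{BS}, and for communication patterns by Casta\~neda, van Ditmarsch, Rosenblueth and Vel\'azquez \cite{CPL}. For similar reasons, common knowledge is replaced by common distributed knowledge in \cite{BS}, and standard bisimulation by collective bisimulation in \cite{CPL}.

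We ask whether these reductions can be reversed. Does the richer static language say only what individual knowledge, or common knowledge, can already say with the help of communication? An example shows the difficulty, and why uncertainty about the communication graph helps.

\begin{example}\label{ex.intro}
Anne ($a$) and Bill ($b$) are uncertain about a variable $p_c$ of Cath ($c$), who can distinguish all worlds. Model $M$ has two worlds, with different values of $p_c$, that neither Anne nor Bill can distinguish. Model $M'$ is a cycle of four worlds, linked alternately for Anne and for Bill, along which the value of $p_c$ alternates. Let $w$ and $w'$ be $p_c$-worlds of $M$ and $M'$. They are standardly bisimilar, but only in $w'$ do Anne and Bill have distributed knowledge of $p_c$ \cite[Sect.~2]{CPL}.

We can expose the difference by letting Bill tell Anne all he knows, and then asking whether she knows $p_c$. However, this erases her former uncertainty. If in place of $p_c$ we have a formula about what Cath knows about Anne's ignorance, we may be unable to evaluate it afterwards.

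Let the agents instead perform an immediate snapshot. They are scheduled in some order, with ties allowed, and each hears from those scheduled no later than herself. Suppose that everybody in fact hears from everybody. Starting from $w$, Cath considers it possible that Anne and Bill are both still uncertain about $p_c$, as they may have heard only from each other. Starting from $w'$ she does not. There, each of them remains uncertain only by hearing from nobody else, and no schedule allows this for both. Again the difference is exposed. But now the former uncertainty of every agent survives, in the schedules where that agent comes first.
\end{example}

We show that such tests can be nested to any depth, after a single round and without variables naming the schedule. Every formula with distributed knowledge is equivalent to a statement about individual knowledge after that round (Th.~\ref{th.define}). On the updated models, distributed knowledge is redundant (Th.~\ref{th.redundant}), and standard and collective bisimilarity coincide (Th.~\ref{th.bisim}). In contrast, patterns in which some agent is certain to hear from another do not define distributed knowledge (Th.~\ref{th.reliable}).

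For common distributed knowledge the answer depends on the antichain of groups involved. Call it \emph{mixed} if it contains both a singleton and a larger group. Common knowledge and communication patterns define every static formula without mixed antichains (Th.~\ref{th.cd}), whereas every mixed antichain gives a formula that they do not define (Th.~\ref{th.mixed}). We assume at least three agents throughout, and for the two negative results infinitely many variables per agent.

Sect.~\ref{sec.structures} presents the structures and languages. Sect.~\ref{sec.is} treats distributed knowledge, on Kripke models and on simplicial complexes. Sect.~\ref{sec.cd} treats common distributed knowledge. Sect.~\ref{sec.neg} proves the negative results, and Sect.~\ref{sec.conclusion} concludes.

\section{Structures and languages}\label{sec.structures}

We fix a finite set $A$ of at least three agents, and for each $a\in A$ a countably infinite set of \emph{local variables} $p_a,q_a,\dots$ A \emph{group} is a nonempty subset of $A$. A \emph{family} is a nonempty set of groups none of which contains another. It is \emph{mixed} if it contains a singleton and a group that is not a singleton. For a group $B$ we let $\sg B=\{\{b\}\mid b\in B\}$. We write $A-a$ for $A\setminus\{a\}$.

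On any set with equivalence relations $\sim_a$, for $a\in A$, we let ${\sim_B}=\bigcap_{b\in B}{\sim_b}$, and we let $\approx_\F$ be the equivalence relation generated by the $\sim_F$ with $F\in\F$. Adding supersets of members of $\F$ would not change $\approx_\F$, which is why families are antichains. Elements related by $\approx_{\sg A}$ are \emph{connected}.

\begin{definition}[Epistemic model, bisimulation]
An \emph{epistemic model} $M=(W,\sim,L)$ consists of a set $W$ of worlds, equivalence relations $\sim_a$ on $W$, and a valuation $L$. As in \cite{CPL}, models are \emph{local}: worlds related by $\sim_a$ agree on the variables of $a$. A \emph{collective bisimulation} is a relation that preserves valuations and satisfies {\bf forth} and {\bf back} for $\sim_B$, for all groups $B$. A \emph{standard bisimulation} need only do so for singletons $B$.
\end{definition}

A \emph{communication graph} $R$ is a reflexive relation on $A$. It is determined by the \emph{views} $Ra\ni a$, the sets of agents that $a$ hears from. We let $RB=\bigcup_{b\in B}Rb$. Agent $a$ is \emph{solo} in $R$ if $Ra=\{a\}$, and \emph{full} if $Ra=A$. In the graph $I$ all agents are solo, and in $U$ all are full.

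\begin{definition}[Reading event model, communication pattern]
A \emph{reading event model} \cite{BS} is a finite set $\E$ of events with equivalence relations $\sim_a$. Each event $e$ carries a communication graph, with views $ea$, such that $e\sim_a f$ implies $ea=fa$. The update $M\odot\E$ has domain $W\times\E$, world $(w,e)$ has the valuation of $w$, and
\begin{equation}\label{eq.update}
(w,e)\sim_B(v,f)\quad\text{iff}\quad e\sim_B f\text{ and }w\sim_{eB}v .
\end{equation}
(This is the definition for singletons $B$, and follows for other groups.) A \emph{communication pattern} \cite{CPL} is a set of communication graphs, seen as a reading event model in which $R\sim_aR'$ iff $Ra=R'a$.
\end{definition}

Updating with $\E$ and then with $\E'$ is the same as updating with their \emph{composite}. Its events are the pairs $e;e'$, with $(e;e')a=e(e'a)$, and $(e;e')\sim_a(f;f')$ iff $e'\sim_af'$ and $e\sim_{e'a}f$. An event of a composite of patterns is a \emph{history}, and we always take it together with its sequence of patterns. The empty sequence has a single history $\epsilon$, with graph $I$.

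\begin{example}[Immediate snapshot]
A \emph{schedule} $B_1.B_2.\cdots.B_k$ is an ordered partition of $A$, where empty classes are to be dropped. It stands for the graph with $Ra=B_1\cup\dots\cup B_i$ for $a\in B_i$. The pattern $\IS$ consists of all schedules \cite{BG,HKR}. We use three of their properties. The views are linearly ordered by inclusion. The first class is the view of its members and is contained in every view. Some agent is full.
\end{example}

\begin{definition}[Languages and semantics]
The language $\lang_\Cd$ is given by $\phi:=p_a\mid\neg\phi\mid\phi\wedge\phi\mid\Cd_\F\phi$, where $\F$ is a family, and $M,w\models\Cd_\F\phi$ iff $M,v\models\phi$ for all $v\approx_\F w$. This is \emph{common distributed knowledge}. Special cases are distributed knowledge $D_B=\Cd_{\{B\}}$, common knowledge $C_B=\Cd_{\sg B}$, and individual knowledge $K_a=D_{\{a\}}=C_{\{a\}}$. The sublanguages $\lang_K$, $\lang_D$, $\lang_C$ and $\lang_{DC}$ allow only the indicated modalities.

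To these \emph{static} languages we may add modalities $[\E,e]$, where $M,w\models[\E,e]\phi$ iff $M\odot\E,(w,e)\models\phi$. We write $\lang[\mathfrak P]$ if $\E$ ranges over $\mathfrak P$. We write $\mathsf{Pat}$ for all patterns and $\mathsf{Read}$ for all reading event models.
\end{definition}

Communication pattern logic is thus $\lang_D[\mathsf{Pat}]$, with groups understood to be nonempty.

A hat denotes the dual of a modality. We also apply modalities to sets, so that $\hK_aX$ is the set of elements $\sim_a$-related to an element of $X$. A \emph{term} is a static formula whose only atom is a placeholder. We write $t(X)$ for its truth set when the placeholder is interpreted as $X$, and $t(\phi)$ for the result of substituting $\phi$.

A set $S\subseteq W$ is \emph{closed} if it is a union of $\sim_A$-classes, that is, if $\hD_AS=S$. By locality, the truth sets of static formulas are closed. When $\E$ is clear from the context, $\ov S$ denotes $S\times\E$.

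For an event $e$, let $\F^e$ be the family of minimal sets among the $fF$ with $f\approx_\F e$ and $F\in\F$. The following is a special case of a result of Shi \cite[Prop.~4.1]{Shi}.

\begin{proposition}\label{prop.product}
$(w,e)\approx_\F(v,f)$ iff $e\approx_\F f$ and $w\approx_{\F^e}v$. In particular, $(w,e)\in\hCd_\F\ov S$ iff $w\in\hCd_{\F^e}S$.
\end{proposition}
\begin{proof}
From left to right, apply (\ref{eq.update}) to each step of a path. Conversely, by (\ref{eq.update}) we have $(u,g)\approx_\F(u,g')$ whenever $g\approx_\F g'$, and $(u,g)\sim_F(u',g)$ whenever $u\sim_{gF}u'$. We can therefore follow a path from $w$ to $v$, changing to a suitable event before each step and to $f$ at the end.
\end{proof}

For any formula $\phi$ and event $e$ we now define a static formula $\phi^e$. The map fixes variables, commutes with the Boolean connectives, and satisfies
\begin{equation}\label{eq.reduct}
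([\E',e']\phi)^e=\phi^{e;e'},\qquad
(\Cd_\F\phi)^e=\bigwedge_{f\approx_\F e}\Cd_{\F^e}\,\phi^f .
\end{equation}
By Prop.~\ref{prop.product}, $\phi^e$ is equivalent to $[\E,e]\phi$, and $\phi^\epsilon$ is equivalent to $\phi$. As $\{B\}^e=\{eB\}$, this map sends $\lang_D[\mathsf{Read}]$ into $\lang_D$.

With this notation we can say what is already known. The reductions (\ref{eq.reduct}) come from \cite{AW,BS,CPL,Shi}. In the converse direction, Baltag and Smets observe that $D_Bp$ holds iff $p$ is common knowledge in $B$ after the members of $B$ share all they know \cite{BS}. That depends on the update not affecting $p$, and fails for epistemic formulas in place of $p$ \cite[Sect.~1]{AW}. A special case of Th.~\ref{th.bisim}, for two agents, is noted in \cite{TARK}: two rounds of $\IS$ on the four-world interpreted system give a bisimulation minimal model. For public announcements, the analogue of our question on common knowledge was answered in \cite{BEK}, where relativized common knowledge is shown to be more expressive than common knowledge with announcements.

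\section{Distributed knowledge from individual knowledge}\label{sec.is}

All updates in this section are with $\IS$. By (\ref{eq.update}),
\begin{equation}\label{eq.see}
(w,R)\in\hK_a\ov S\quad\text{iff}\quad w\in\hD_{Ra}S .
\end{equation}

\subsection{Definability}

We wish to obtain $\ov{\hD_BS}$ from $\ov S$. The test of Ex.~\ref{ex.intro} succeeds only in some schedules. To nest it, we must spread its outcome to all schedules over the same world, without spreading it to worlds outside $\hD_BS$. Below, $X$ is the test and $Y$ is a set from which any step is safe.

\begin{proposition}\label{prop.d}
Let $S$ be closed and let $B\neq A$ be a group. In $M\odot\IS$ let
\[
X=\bigcap_{b\in B}\hK_b\ov S\ \setminus\ \bigcup_{c\notin B}\hK_c\ov S,
\qquad
Y=\bigcap_{c\notin B}\hK_cX\ \setminus\ \bigcup_{b\in B}\hK_b\ov S .
\]
Then $\ov{\hD_BS}=\ov S\cup\bigcup_{a\in A}\hK_aY$.
\end{proposition}
\begin{proof}
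Let $T=\hD_BS$. It contains $S$ and is a union of $\sim_B$-classes.

($\subseteq$) Let $w\in T\setminus S$. By (\ref{eq.see}) and as $S$ is closed, $(w,B.(A\setminus B))\in X$. The agents outside $B$ cannot distinguish this schedule from $U$, so $(w,U)\in Y$. Every schedule $R$ has a full agent $a$, and then $(w,R)\sim_a(w,U)$.

($\supseteq$) Let first $(w,R)\in X$. As views are linearly ordered, $RB$ is the view of a member of $B$. Hence $w\in\hD_{RB}S\subseteq T$. For $c\notin B$ we have $w\notin\hD_{Rc}S$, so $Rc\not\subseteq RB$, and therefore $B\subseteq RB\subseteq Rc$. A step along $\sim_c$ from $(w,R)$ thus moves $w$ within its $\sim_B$-class. We conclude that, for $c\notin B$,
\[
(w,R)\in\hK_cX\quad\text{implies}\quad w\in T\text{ and }B\subseteq Rc .
\]
Let now $(w,R)\in Y$. Then $w\in T$, and $B\subseteq Rc$ for all $c\notin B$. If the first class of $R$ were contained in $B$, a member $b$ of it would satisfy $w\in T\subseteq\hD_{Rb}S$, contradicting the definition of $Y$. So the first class is the view of some $c\notin B$, and consequently every view of $R$ contains $B$. A step along any $\sim_a$ from $(w,R)$ therefore stays in $\ov T$.
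\end{proof}

\begin{proposition}\label{prop.c}
If $|B|\geq2$, then $\ov{\hC_BS}=\hC_B\ov S$ in $M\odot\IS$.
\end{proposition}
\begin{proof}
Take distinct $b,b'\in B$ and a schedule $R$. If $b'\notin Rb$, then $R\sim_b Rb.(A\setminus Rb)\sim_{b'}U$. Otherwise, move $b'$ to a new first class of its own. This preserves the view of $b$, and the previous case applies with $b$ and $b'$ exchanged. So $\IS$ is a single $\approx_{\sg B}$-class. Every agent is solo in some schedule, so $\sg B^R=\sg B$. Now apply Prop.~\ref{prop.product}.
\end{proof}

\begin{theorem}\label{th.define}
For every $\phi\in\lang_D$ there is a $\phi^*\in\lang_K$ such that, for all schedules $R$,
\[ \models\phi\eq[\IS,R]\phi^* . \]
The same holds with $\lang_{DC}$ and $\lang_C$ in place of $\lang_D$ and $\lang_K$.
\end{theorem}
\begin{proof}
We define $\phi^*$ by induction such that, if $S$ is the truth set of $\phi$ in $M$, then $\ov S$ is the truth set of $\phi^*$ in $M\odot\IS$. The translation fixes variables and commutes with the Boolean connectives. It deletes $D_A$. It replaces $\hD_B$, for $B\neq A$, by the term of Prop.~\ref{prop.d}. It commutes with $C_B$ for $|B|\geq2$, which is justified by Prop.~\ref{prop.c}.
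\end{proof}

\begin{corollary}\label{cor.d}
The languages $\lang_K[\{\IS\}]$, $\lang_K[\mathsf{Pat}]$, $\lang_K[\mathsf{Read}]$, $\lang_D$ and $\lang_D[\mathsf{Pat}]$ are equally expressive.
\end{corollary}

\subsection{Recovering the schedule}

Th.~\ref{th.define} recovers distributed knowledge before the round. To recover distributed knowledge after the round we also need to know the schedule. Let $\partial S=(\bigcup_a\hK_aS)\setminus S$.

\begin{proposition}\label{prop.schedule}
For every schedule $R$ there is a term $\rho_R$ of $\lang_K$ such that $\rho_R(\ov S)=\partial S\times\{R\}$, for all models $M$ and closed sets $S$.
\end{proposition}
\begin{proof}
For a group $B\neq A$ let $T_B=\hD_BS\setminus\bigcup_{B'\supsetneq B}\hD_{B'}S$. The union of these sets is $\partial S$, so it suffices to obtain each $T_B\times\{R\}$. By Prop.~\ref{prop.d}, a term yields $\ov{T_B}$. Let $Q=\{R'\in\IS\mid R'B=B\}$. By (\ref{eq.see}) and as views are linearly ordered,
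\[ \ov{T_B}\cap\bigcap_{b\in B}\hK_b\ov S=T_B\times Q . \]
Moreover, $\ov{T_B}\cap\hK_a(T_B\times Q')=T_B\times\hK_aQ'$ for every $Q'\subseteq\IS$, where the last $\hK_a$ is computed in the pattern. It is therefore enough to obtain every singleton subset of $\IS$ from $Q$ by Boolean operations and the $\hK_a$.

We first obtain $\{U\}$. For $b\in B$ and $c\notin B$ we have
\[ \hK_bQ=\{R'\mid R'b\subseteq B\},\qquad \hK_cQ=\{R'\mid B\subseteq R'c\}. \]
The inclusions from right to left are witnessed by the schedules $R'b.(B\setminus R'b).(A\setminus B)$ and $B.(R'c\setminus B).(A\setminus R'c)$. Fix $b_0\in B$ and consider
\[
\bigcap_{c\notin B}\bigl(\hK_cQ\cap\hK_{b_0}(\IS\setminus\hK_cQ)\bigr)\ \setminus\ \bigcup_{b\in B}\hK_bQ .
\]
This set contains $U$, as $U\sim_{b_0}\{c\}.(A-c)$. Let $R'$ be any member. Its first class is not contained in $B$, so it is the view of some $c\notin B$. It therefore contains $B$, and equals $R'b_0$. If some agent $c$ were outside $R'b_0$, then $c\notin B$, and $c$ would hear from all of $B$ in every schedule that $b_0$ cannot distinguish from $R'$. This is excluded, so $R'=U$.

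Next, $\hK_a\{U\}$ is the set of schedules in which $a$ is full. From these sets we obtain the set $H_b$ of schedules in which only $b$ is full, that is, with last class $\{b\}$. For $a\neq b$ we have $\hK_aH_b=\{R'\mid b\notin R'a\}$, because an agent that $a$ does not hear from can be moved to the end. Every singleton is a Boolean combination of these last sets.
\end{proof}

\begin{theorem}\label{th.redundant}
For every $\phi\in\lang_D$ there is a $\phi^\circ\in\lang_K$ such that $\phi\eq\phi^\circ$ is valid on all models of the form $M\odot\IS$.
\end{theorem}
\begin{proof}
Let $d$ be the modal depth of $\phi$. Write $\hat E\psi=\bigvee_a\hK_a\psi$ and $\partial\psi=\hat E\psi\wedge\neg\psi$. Let $\Psi$ consist of the formulas $\hat E^j\ell$, where $0\leq j<d$ and $\ell$ is a variable of $\phi$ or its negation. With $\phi^R$ as in (\ref{eq.reduct}), define
\[
\phi^\circ=\bigvee_{\psi\in\Psi,\ R\in\IS}\bigl(\rho_R(\psi^*)\wedge(\phi^R)^*\bigr)
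\ \vee\ \Bigl(\phi^U\wedge\bigwedge_{\psi\in\Psi}\neg\partial\psi\Bigr)^* .
\]
Consider a world $(w,R)$. If some $\partial\psi$ holds in $w$, then by Th.~\ref{th.define} and Prop.~\ref{prop.schedule}, $\phi^\circ$ holds in $(w,R)$ iff $\phi^R$ holds in $w$, as required.

Otherwise, $\phi^\circ$ holds in $(w,R)$ iff $\phi$ holds in $(w,U)$. In this case, if $\ell$ is false in $w$, then so is $\hat E^j\ell$ for all $j\leq d$. So all worlds within $d$ steps of $(w,R)$ or of $(w,U)$ agree with $w$ on the variables of $\phi$. Hence $\phi$ has the same value in $(w,R)$ and $(w,U)$.
\end{proof}

\subsection{Bisimulation and simplicial complexes}

Call $(M,w)$ \emph{constant} if all worlds connected to $w$ have the same valuation. By Prop.~\ref{prop.c} for $B=A$, a pointed model is constant iff its update with $\IS$ is. We write $\IS^k$ for the composite of $k$ rounds.

\begin{theorem}\label{th.bisim}
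Let $k\geq1$ and let $h,h'$ be histories of $\IS^k$. The following are equivalent:
\begin{enumerate}
\item $(M\odot\IS^k,(w,h))$ and $(M'\odot\IS^k,(w',h'))$ are standardly bisimilar;
\item they are collectively bisimilar;
\item $(M,w)$ and $(M',w')$ are collectively bisimilar, and either $h=h'$ or $(M,w)$ is constant.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly 2 implies 1. Assume 3. If $h=h'$, we use that updates preserve collective bisimilarity \cite[Sect.~3.1]{CPL}: by (\ref{eq.update}), a collective bisimulation lifts to the pairs with equal histories. If $(M,w)$ is constant, both updates are constant with the same valuation, and we relate all worlds connected to their points. So 3 implies 2.

Assume 1, and let first $k=1$. By taking a disjoint union we may assume $M=M'$. Let $Z$ be the equivalence relation on $W$ generated by the pairs $(v,v')$ such that $(v,R)$ and $(v',R')$ are standardly bisimilar for some $R,R'$. It contains $(w,w')$. It also contains $\sim_A$, as $\sim_A$ is a bisimulation on the local model $M\odot\IS$. Note that $S$ is a union of $Z$-classes iff $\ov S$ is invariant under standard bisimilarity, and that terms of $\lang_K$ preserve such invariance. We show that $Z$ is a collective bisimulation.

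{\bf atoms}: The generating pairs have equal valuations.

{\bf forth} and {\bf back}: Let $(v,v')\in Z$ and $v\sim_Bu$, and let $S$ be the $Z$-class of $u$. By Prop.~\ref{prop.d} (trivially if $B=A$), $\hD_BS$ is a union of $Z$-classes. It contains $v$ and hence $v'$. So $v'\sim_Bu'$ for some $u'\in S$.

Suppose that $(M,w)$ is not constant, and let $S$ now be the complement of the $Z$-class of $w$. Some world of that class has a neighbour in $S$. As $Z$ is a bisimulation, $w\in\partial S$. By Prop.~\ref{prop.schedule}, $\partial S\times\{h\}$ is invariant under standard bisimilarity. So $h'=h$.

For $k>1$, apply the case $k=1$ to the last round, and the induction hypothesis to the earlier rounds.
\end{proof}

\begin{corollary}
Collective bisimilarity is the largest relation between pointed models that is contained in standard bisimilarity and is preserved by all pointed communication patterns.
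\end{corollary}

Now let $\mathcal C$ be a simplicial model: a complex whose facets have one vertex for each agent, labelled with values of that agent's variables. Its facets form an epistemic model $\kappa(\mathcal C)$, in which $X\sim_aY$ iff $X$ and $Y$ share their $a$-vertex. Truth of $\lang_D$-formulas and both kinds of bisimulation on $\mathcal C$ are those of $\kappa(\mathcal C)$. The simplicial update $\mathcal C\oslash\IS$ has facets $X_R$, and $X_R\mapsto(X,R)$ is a collective bisimulation between $\kappa(\mathcal C\oslash\IS)$ and $\kappa(\mathcal C)\odot\IS$ \cite[Sect.~4.3]{CPL}. This update is the standard chromatic subdivision of $\mathcal C$ \cite{HKR}, and $X_U$ is the central facet of the subdivided $X$. Ths.~\ref{th.redundant} and~\ref{th.bisim} therefore give:

\begin{corollary}
Pointed simplicial models $(\mathcal C,X)$ and $(\mathcal C',X')$ are collectively bisimilar iff their standard chromatic subdivisions, pointed at $X_U$ and $X'_U$, are standardly bisimilar. On the class of standard chromatic subdivisions, $\lang_K$ and $\lang_D$ are equally expressive.
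\end{corollary}

\section{Common distributed knowledge from common knowledge}\label{sec.cd}

Call a family \emph{compound} if it is not of the form $\{B\}$ or $\sg B$. Given a compound family $\F$, we construct an update that turns $\Cd_\F$ into common knowledge while every other modality remains available.

Choose $F_1\in\F$ with at least two agents, another member $F_2\in\F$, an agent $c\in F_1\setminus F_2$, and an agent $y\in F_1$ other than $c$. In this section $B$ denotes $A-c$. Note that $F_2\subseteq B$, that no member of $\F$ is $A$, and that every member of $\F$ meets $B$.

\begin{definition}[The event model $\E_\F$]
Let $\OO$ be the set of graphs in which every agent is solo or full, and some agent is full. Let $\QQ$ be the set of graphs in which $c$ is full, $y$ has view $F_1$, and the view of every other agent contains a member of $\F$ and differs from $A$. Then $\E_\F=\OO\cup\QQ$, where $R\sim_aR'$ iff $Ra=R'a$ and, in case $a\in B$, the two graphs are both in $\OO$ or both in $\QQ$.
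\end{definition}

The two parts are disjoint, because of the view of $y$. If $\F$ is not mixed it has no singletons, so no agent of $B$ is solo or full in a graph of $\QQ$. The last condition is then redundant, and \emph{$\E_\F$ is a communication pattern}. We record four facts.

\begin{itemize}
\item[(a)] $R(A-a)=A$ if $R\in\QQ$, and also if $R\in\OO$ and $a$ is solo in $R$. In $\QQ$ this is because $c$ is full and $y$ hears from $c$. In $\OO$ it is because another agent is full.
\item[(b)] Making $c$ full in $R\in\E_\F$ gives an event $R^c$ with $R^c\sim_BR$.
\item[(c)] All graphs in $\QQ$ are $\sim_y$-related, and each $F\in\F$ is the view of an agent of $B$ in some graph of $\QQ$. Indeed, the agents other than $c$ and $y$ can all be given the view $B$. For $F\neq F_1$, we then change the view of one agent in $F\setminus F_1$ to $F$.
\item[(d)] Let $\G$ be a family and $R\in\OO$. Let $R^+$ result from $R$ by making all agents outside $\bigcap\G$ full. Then $R\approx_\G R^+$. Indeed, making one such agent $a$ full is a step along $\sim_{A-a}$, and $A-a$ contains a member of $\G$.
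\end{itemize}

\begin{proposition}\label{prop.keep}
For every family $\G$ there is a term $t$, using only $\Cd_\G$ and distributed knowledge, such that $t(\ov S)=\ov{\hCd_\G S}$ in $M\odot\E_\F$, for all $M$ and closed $S$.
\end{proposition}
\begin{proof}
The case $\G=\{A\}$ is trivial. Otherwise let $T=\hCd_\G S$ and $N=\bigcap\G=\{a_1,\dots,a_k\}$, where $k$ may be $0$. Define
\[
X_0=\hCd_\G\ov S\setminus\ov S,\qquad X_i=\hD_{A-a_i}X_{i-1},\qquad Y=\ov S\cup\hCd_\G X_k .
\]
We show that $T\times\OO\subseteq Y\subseteq\ov T$, and then that $\ov T=Y\cup D_B\hK_cY$.

For $Y\subseteq\ov T$, we prove by induction that $X_i\subseteq\ov T$ and that $a_{i+1},\dots,a_k$ are solo in $R$ whenever $(w,R)\in X_i$ and $R\in\OO$. Let $(w,R)\in X_0$. Then $w\in T$. If an agent $a\in N$ were full in $R$, then from ${\approx_\G}\subseteq{\sim_a}$ we would get $w\in\hD_AS=S$, which is excluded. Next, let $(w,R)\in X_{i-1}$ and $(w,R)\sim_{A-a_i}(w',R')$. By (a), $w\sim_Aw'$. As $A-a_i$ meets $B$, the graphs $R$ and $R'$ are in the same part, and they agree on $a_{i+1},\dots,a_k$. This completes the induction. As $\hCd_\G\ov T=\ov T$, we get $Y\subseteq\ov T$.

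For $T\times\OO\subseteq Y$, let $R_G\in\OO$, for $G\subsetneq A$, be the graph whose solo agents are those of $G$. For $G\in\G$ we have $R_GG=G$, and $R_G\approx_\G R_N$ by (d). Hence $\G^{R_N}=\G$, and $(T\setminus S)\times\{R_N\}\subseteq X_0$ by Prop.~\ref{prop.product}. In passing from $X_{i-1}$ to $X_i$ we may make $a_i$ full or leave her solo. So $X_k$ contains $(T\setminus S)\times\{R^+\}$ for every $R\in\OO$. Now use (d).

Finally, if $(w,R)\in D_B\hK_cY$, then $(w,R^c)\in\hK_cY$ by (b). As $c$ is full in $R^c$, this gives $w\in T$. Conversely, let $w\in T$ and $R\in\QQ$. Any $(w',R')\sim_B(w,R)$ has $R'\in\QQ$, and $w'\sim_Aw$ by (a). So $(w',R')\sim_c(w,U)\in Y$, and $(w,R)\in D_B\hK_cY$.
\end{proof}

\begin{proposition}\label{prop.convert}
There is a term $t$ of $\lang_{DC}$ such that $t(\ov S)=\ov{\hCd_\F S}$ in $M\odot\E_\F$, for all $M$ and closed $S$.
\end{proposition}
\begin{proof}
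Let $T=\hCd_\F S$ and $V=\hC_BS$. Every member of $\F$ meets $B$, so $T\subseteq V$. By Prop.~\ref{prop.keep}, a term of $\lang_{DC}$ yields $\ov V$.

The $\approx_{\sg B}$-classes of $\E_\F$ are $\OO$ and $\QQ$. This follows from (c), and from (d) with $\bigcap\sg B=\emptyset$. We have $\sg B^R=\sg B$ for $R\in\OO$, and $\sg B^R=\F$ for $R\in\QQ$ by (c). Prop.~\ref{prop.product} gives $\hC_B\ov S=(V\times\OO)\cup(T\times\QQ)$, so that
\[ \ov V\setminus\hC_B\ov S=(V\setminus T)\times\QQ . \]
Applying $\hK_c$ gives the pairs $(w,R)$ with $w\in V\setminus T$ and $c$ full in $R$. Both $V$ and $T$ are unions of $\sim_B$-classes, the latter as $F_2\subseteq B$. So by (b), applying $\hD_B$ next gives $\ov{V\setminus T}$. Hence $\ov T=\ov V\setminus\hD_B\hK_c(\ov V\setminus\hC_B\ov S)$.
\end{proof}

\begin{theorem}\label{th.cd}
Let $\phi\in\lang_\Cd$, and let $\F_1,\dots,\F_m$ be the compound families occurring in it. There is a $\psi\in\lang_C$ such that
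\[ \models\phi\eq[\E_{\F_1},U]\cdots[\E_{\F_m},U][\IS,U]\psi . \]
If no mixed family occurs in $\phi$, all these updates are communication patterns.
\end{theorem}
\begin{proof}
For the update with $\E_{\F_1}$, replace $\hCd_{\F_1}$ in $\phi$ by the term of Prop.~\ref{prop.convert}, and every other modality by its term from Prop.~\ref{prop.keep}. The resulting formula holds in $(w,R)$ iff $\phi$ holds in $w$, and its compound families are among $\F_2,\dots,\F_m$. After $m$ such steps we have a formula of $\lang_{DC}$, to which we apply Th.~\ref{th.define}.
\end{proof}

For example, the family of all groups of $k+1$ agents is not mixed. On a simplicial model, its modality ranges over the facets reachable through shared faces of dimension $k$. Common knowledge and patterns thus define these modalities for all $k$, nested in any way.

Ths.~\ref{th.define} and~\ref{th.cd} also hold for the models of \cite{AW,BS}, which need not be local. We only used locality to ensure that $S$ is closed. Without it, we first replace $S$ by $\hD_AS$, which does not change $\hCd_\G S$. The set $\ov{\hD_AS}$ equals $\bigcap_a\hK_a\ov S$ after $\IS$, and $\hD_A\ov S$ after $\E_\F$.

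\section{Limits of definability}\label{sec.neg}

We first construct formulas in which a given nesting of modalities cannot be avoided. We then show that certain nestings never result from the reduction (\ref{eq.reduct}).

\subsection{Unavoidable nestings}

A static formula \emph{nests} $\F_1,\dots,\F_m$ if it has occurrences of $\Cd_{\F_1},\dots,\Cd_{\F_m}$, each in the scope of the previous one.

\begin{proposition}\label{prop.nest}
Let $\F_1,\dots,\F_m$ be families other than $\{A\}$ and $\sg A$. There is a formula $\theta$, using only individual knowledge and the $\Cd_{\F_i}$, such that every $\lang_\Cd$-formula equivalent to $\theta$ nests $\F_1,\dots,\F_m$.
\end{proposition}
\begin{proof}
For each $i$ choose an agent $a_i\notin\bigcap\F_i$ with $\{a_i\}\notin\F_i$. If $\bigcap\F_i$ is nonempty, any agent outside it will do, and there is one as $\F_i\neq\{A\}$. If it is empty, we use $\F_i\neq\sg A$. Choose $F_i\in\F_i$ with $a_i\notin F_i$.

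\medskip
{\bf The model.} Given $d\geq1$, we build a path whose edges are labelled with groups. Its vertices are called \emph{positions}, and among them are $x_0<x_1<\dots<x_{3m}$. For $1\leq i\leq m$, the part from $x_{3i-3}$ to $x_{3i}$ is
\[
x_{3i-3}\ \overset{\{a_i\}}{\longleftrightarrow}\ x_{3i-2}\
\underbrace{\cdots\cdots\cdots\cdots}_{\text{segment }i}\
x_{3i-1}\ \overset{\{a_i\}}{\longleftrightarrow}\ x_{3i}.
\]
Segment $i$ consists of $d$ consecutive \emph{blocks}. A block has at least two edges, its set of labels is $\F_i$, and its first and last labels are $F_i$.

Take two copies of this path, with vertices $(x,0)$ and $(x,1)$. For every position $x$ strictly inside segment $i$, and every group $G$ that contains no member of $\F_i$, join $(x,0)$ and $(x,1)$ by an edge labelled $G$, called a \emph{rung}. An edge is \emph{open} to a family $\G$ if its label contains a member of $\G$.

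A variable $q^j_a$ of agent $a$ is true in $(x,t)$ iff all labels on the path between $x$ and $x_j$ contain $a$. No label is $A$, so $\nu_j=\bigwedge_aq^j_a$ is true exactly at position $x_j$. A variable $p$ of agent $a_m$ is true exactly in $(x_{3m-1},1)$ and $(x_{3m},1)$. All other variables are false. An edge whose label contains $a$ never changes a variable of $a$.

We unravel this graph, as is usual for distributed knowledge \cite{FHV}. The worlds are the finite walks in the graph, each with the valuation of its last vertex. Joining each walk to its extensions by one edge gives a labelled forest. Let $u\sim_av$ iff $u$ and $v$ are in the same tree and all labels on the path between them contain $a$. This is a local model. As paths in a forest are unique, $u\approx_\G v$ iff they are joined by a path of edges open to $\G$. By induction, the truth of a static formula in a walk depends only on its last vertex, and $\Cd_\G$ ranges over the vertices reachable along edges open to $\G$. We may thus evaluate formulas in the graph.

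\medskip
{\bf The formula.} Let $\Diamond_{3i-2}=\Diamond_{3i}=\hK_{a_i}$ and $\Diamond_{3i-1}=\hCd_{\F_i}$. Let $\theta_{3m}=p$, let $\theta_{j-1}=\Diamond_j(\nu_j\wedge\theta_j)$, and let $\theta=\theta_0$. This formula does not depend on $d$.

From $(x_{j-1},t)$ the modality $\Diamond_j$ reaches $(x_j,t)$ and stays in copy $t$. For $\hCd_{\F_i}$, this is because neither the rungs of segment $i$ nor the edges labelled $\{a_i\}$ are open to $\F_i$. For $\hK_{a_i}$, it is because an edge labelled $\{a_l\}$ and the adjacent edge labelled $F_l$ have no agent in common, so that no rung is reached. By downward induction, $\theta_j$ holds in $(x_j,t)$ iff $t=1$.

\medskip
{\bf Equivalent formulas.} Let $\psi\in\lang_\Cd$ be equivalent to $\theta$, and take $d$ larger than its modal depth. Say that a formula \emph{splits} $x$ if it has different values in $(x,0)$ and $(x,1)$. Then $\psi$ splits $x_0$. If a Boolean combination splits a position, so does one of its constituents. Variables split only $x_{3m-1}$ and $x_{3m}$.

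Suppose that $\Cd_\G\chi$ splits $x$. Let $J$ be the largest interval of the path containing $x$ whose edges are all open to $\G$. No rung at a position of $J$ is open to $\G$, as otherwise $(x,1)$ would be reachable from $(x,0)$. The two reachable sets are therefore the two copies of $J$, and $\chi$ splits a position of $J$.

Descending in $\psi$, we find nested modalities for families $\G_1,\dots,\G_r$ with $r<d$, their intervals $J_1,\dots,J_r$, and positions $y_0=x_0,y_1,\dots,y_r$, such that $y_{j-1},y_j\in J_j$ and $y_r\geq x_{3m-1}$. In segment $i$, choose a block with no $y_j$ strictly inside it. Let $j(i)$ be least such that $y_{j(i)}$ is at or beyond the end of that block. Then $J_{j(i)}$ contains the block. So every member of $\F_i$ contains a member of $\G_{j(i)}$. As no rung of the block is open to $\G_{j(i)}$, every member of $\G_{j(i)}$ also contains a member of $\F_i$. Both are antichains, so $\G_{j(i)}=\F_i$, and $J_{j(i)}$ is exactly segment $i$. The $j(i)$ are thus distinct, and by their minimality they increase with $i$.
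\end{proof}

\subsection{Nestings produced by communication patterns}

For histories $h,h'$ write $h\preceq h'$ if the sequence of patterns of $h'$ extends that of $h$, and the corresponding prefix of $h'$ is connected to $h$. Taking prefixes preserves each $\sim_a$, so $\preceq$ is transitive. Let $\phi\in\lang_C[\mathsf{Pat}]$. By (\ref{eq.reduct}), if $\phi^\epsilon$ nests $\F_0,\dots,\F_m$, then there are groups $B_i$ and histories $h_i$, over patterns occurring in $\phi$, with
\begin{equation}\label{eq.chain}
\F_i=\sg{B_i}^{h_i}\qquad\text{and}\qquad h_0\preceq h_1\preceq\dots\preceq h_m .
\end{equation}
An agent is solo in a history iff she is solo in each of its rounds. Further, $\{b\}\in\sg B^h$ iff $b\in B$ and $b$ is solo in some $g\approx_{\sg B}h$.

\begin{theorem}\label{th.reliable}
Let $\mathfrak P$ be a set of patterns, each of which has an agent who is solo in none of its graphs. Let $2\leq|B|<|A|$. Then some formula using only $D_B$ and individual knowledge has no equivalent in $\lang_C[\mathfrak P]$.
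\end{theorem}
\begin{proof}
Take $\theta$ from Prop.~\ref{prop.nest} for the sequence consisting of $\{B\}$ followed by all families $\{\{a\}\}$. Suppose that it is equivalent to $\phi\in\lang_C[\mathfrak P]$, and apply (\ref{eq.chain}) to $\phi^\epsilon$. As $\sg{B_0}^\epsilon=\sg{B_0}\neq\{B\}$, the history $h_0$ is not empty. Let $a$ be never solo in its first pattern. All $h_i$ begin with that pattern, so $\{a\}$ belongs to no $\sg{B_i}^{h_i}$. This is a contradiction.
\end{proof}

The theorem applies to the set of all singleton patterns other than $\{I\}$, and adding $\{I\}$ changes nothing. It thus covers the resolution operators of \cite{AW} and the semi-public reading events of \cite{BS}. It also shows that Th.~\ref{th.define} needs the wait-free model. For $0\leq t<|A|$, consider the $t$-resilient pattern of the schedules whose first class has at least $|A|-t$ agents. Individual knowledge with this pattern is as expressive as $\lang_D$ iff $t=|A|-1$.

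Our last result uses a property that separates patterns from other reading event models. An agent who hears from nobody else learns nothing at all:
\begin{equation}\label{eq.solo}
\text{if $b$ is solo in two histories $g,g'$ over the same sequence of patterns, then $g\sim_bg'$.}
\end{equation}
This follows from the definition of the composite, by induction on the number of rounds.

\begin{theorem}\label{th.mixed}
Let $\F$ be a family. Every static formula using only $\Cd_\F$ and common knowledge has an equivalent in $\lang_C[\mathsf{Pat}]$ iff $\F$ is not mixed.
\end{theorem}
\begin{proof}
If $\F$ is not mixed, apply Th.~\ref{th.cd}. For the converse, call a group $B$ \emph{intact} at a history $h$ if $\sg B^g=\sg B$ for some $g$ connected to $h$. In other words, some $\approx_{\sg B}$-class connected to $h$ contains, for each $b\in B$, a history in which $b$ is solo. We have:
\begin{itemize}
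\item[(i)] If $h\preceq h'$ and $B$ is intact at $h'$, then $B$ is intact at $h$.
\item[(ii)] If $B$ is intact at $h$ and $\sg B^h$ contains a singleton, then $\sg B^h=\sg B$.
\end{itemize}
For (i), take prefixes of the witnessing histories. For (ii), let $\{b\}\in\sg B^h$. Both the $\approx_{\sg B}$-class of $h$ and the witnessing class contain a history in which $b$ is solo. By (\ref{eq.solo}) they are the same class.

Let $\F$ be mixed. List the groups $G$ with $2\leq|G|<|A|$ as $G_1,\dots,G_l$, in order of nondecreasing size. Take $\theta$ from Prop.~\ref{prop.nest} for the sequence
\[ \F,\ \sg{G_1},\ \dots,\ \sg{G_l},\ \text{followed by all families }\{\{a\}\} . \]
Suppose that $\theta$ is equivalent to $\phi\in\lang_C[\mathsf{Pat}]$, and take $B_i$ and $h_i$ as in (\ref{eq.chain}).

Because of the final families $\{\{a\}\}$ and (i), all singletons are intact at $h_0,\dots,h_l$. So for $i\leq l$, every agent is solo in some history connected to $h_i$. This says that $A$ is intact at $h_i$ as well. A group that is not intact at one of $h_0,\dots,h_l$ is therefore one of $G_1,\dots,G_l$.

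As $\sg{B_0}^{h_0}=\F$ is mixed, $B_0$ is not intact at $h_0$, by (ii). So $B_0=G_i$ for some $i$, and by (i), $G_i$ is not intact at $h_i$. Now let $i\leq l$ be largest such that $G_i$ is not intact at $h_i$. From $\sg{B_i}^{h_i}=\sg{G_i}$ we get $G_i\subseteq B_i$. Equality would make $G_i$ intact at $h_i$, so $G_i\subsetneq B_i$. By (ii), $B_i$ is not intact at $h_i$. Hence $B_i=G_j$ for some $j$, and $j>i$ as $B_i$ is larger than $G_i$. By (i), $G_j$ is not intact at $h_j$. This contradicts the choice of $i$.
\end{proof}

Combining (\ref{eq.reduct}) with Ths.~\ref{th.cd} and~\ref{th.mixed}, the latter for $\F=\{\{a\},\{b,c\}\}$, we obtain:

\begin{corollary}\label{cor.read}
The language $\lang_C[\mathsf{Read}]$ is as expressive as $\lang_\Cd$, and strictly more expressive than $\lang_C[\mathsf{Pat}]$.
\end{corollary}

It was observed in \cite[Sect.~2]{CPL} that some reading event models are not patterns. By Cors.~\ref{cor.d} and~\ref{cor.read}, this makes no difference to expressivity over individual knowledge, but it does over common knowledge.

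\section{Conclusion and further research}\label{sec.conclusion}

\paragraph*{Conclusion} Distributed knowledge can be removed from communication pattern logic without loss of expressivity, and collective bisimilarity is standard bisimilarity after one round of immediate snapshot. For three or more agents with infinitely many variables, uncertainty about the graph is necessary for the first of these results. Under the same assumptions, the static logic of common knowledge and $\Cd_\F$ translates into common knowledge with patterns exactly when $\F$ is not mixed.

\paragraph*{Which patterns suffice?} Th.~\ref{th.define} gives one pattern that defines distributed knowledge, and Th.~\ref{th.reliable} gives a necessary condition. We do not have a characterization. In particular, our results do not decide the matter for the fully asynchronous pattern or for the gossip patterns of \cite{CPL}.

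\paragraph*{Succinctness} The term of Prop.~\ref{prop.d} repeats its argument. For fixed $A$, the formula $\phi^*$ has linearly many distinct subformulas, but its length can be exponential in that of $\phi$. We do not know whether this can be avoided, nor how many rounds are needed in Th.~\ref{th.cd}.

\end{document}
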